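# Active Learning under Correlated Noise: Nearly Minimal Designs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In active learning, the learner chooses the input points so that the generalization error becomes as small as possible. Ogawa and Sugiyama [13] derived the optimal learning operator for an arbitrary noise covariance, including a singular one. Their optimal sample points, however, are for white noise. Correlated noise offers an opportunity that white noise does not: the errors at different points can cancel. We ask how many sample points this cancellation requires for functions of $L$ variables. The question belongs both to *experimental design with correlated errors* [15] and to the theory of *minimal cubature formulas* [19, 11].

Earlier work follows two main lines. The first uses *lattices*, whose quality for smooth isotropic noise is governed by sphere packing [14, 16, 17]. The second uses *sparse grids* and *codes* [12, 3, 10]. For polynomials of degree $2t+1$, Möller's lower bound [11] is asymptotic to $2L^t/t!$, whereas sparse grids use about $2^tL^t/t!$ points [12]. Hinrichs and Novak [8] closed this gap for the degrees 5 and 7. For signed spherical designs, Dillon [5] obtained the order $L^t$ with a constant depending on $t$. When the degree is proportional to $L$, all earlier bounds known to us leave an exponential gap.

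We remove this gap and prove the following.

* For polynomials of degree $2t$ or $2t+1$ and any permutation invariant density, the least number of points lies between $B=\binom{L+t}{t}$ and $B^{1+18/\log L}$, uniformly in $t$. For centrally symmetric densities, Möller's bound is asymptotically attained in every odd degree (Theorem 8).
* For trigonometric polynomials with frequencies in a sufficiently large convex body $\Omega$ having the symmetries of the cube, the least number is $\mathrm{vol}(\Omega)/2^L$, up to a factor $\exp(7L^{2/3})$ (Theorem 9).
* The same formula gives the optimal sample size for sufficiently smooth isotropic noise, such as noise with a Gaussian covariance. Lattice designs and methods with nonnegative weights need $2^{(0.599-o(1))L}$ times as many points (Theorems 13 and 14).

Our sample points have many repeated coordinates. The reduction to symmetric polynomials is Sobolev's principle of invariant cubature [16]. The filtration and the divisibility property in Section 4 come from the work of Stoyanovsky and Feigin on current algebras [18] (see also [6]), and we give an elementary proof of the part that we use. Timofte's half-degree principle [20] is related in spirit. The new step is to convert this divisibility into a bound on the size of an orbit, which turns out to match the classical lower bounds.

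## 2 Formulation of the problem

Let $\mu$ be a probability measure on a domain $D$. Let $\{\varphi_k\}$ be an orthonormal system of continuous functions in $L^2(\mu)$ with $\varphi_0=1$. The target function $f$ belongs to the space $H$ spanned by $\{\varphi_l:l\in\Lambda\}$, where $\Lambda$ has $N$ elements and contains $0$. The reproducing kernel of $H$ is denoted by $K$.

At sample points $\boldsymbol x_1,\dots,\boldsymbol x_M$ we observe

$$y_m=f(\boldsymbol x_m)+\epsilon(\boldsymbol x_m),\qquad \epsilon=\sum_k\xi_k\varphi_k. \tag{1}$$

The random variables $\xi_k$ are uncorrelated, with mean zero and variance $q_k$. We assume that $\sum_kq_k|\varphi_k(\boldsymbol x)|^2$ is finite for all $\boldsymbol x$.

The sampling operator $A$ maps a function to the vector of its values at the sample points. As in [13], a *learning operator* is a linear map $X:\mathbb C^M\to H$ such that $XA=I$ on $H$. Its generalization error is

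$$J_G=\mathrm E\|X\boldsymbol y-f\|^2=\sum_{k\in\Lambda}q_k+\Delta J[X],\qquad 
\Delta J[X]=\sum_{k\notin\Lambda}q_k\|XA\varphi_k\|^2. \tag{2}$$

The first sum comes from the part of the noise that lies in $H$, and no design can reduce it. The optimal learning operator of [13, Theorem 3] minimizes the second sum.

**Definition 1 (Excess error)** *The* excess error $\Delta J$ *of a set of sample points is the minimum of $\Delta J[X]$ over all learning operators. It is infinite if there is none. The set is* perfect *if $\Delta J=0$.*

Our problem is to find the least $M$ for which $\Delta J$ is zero, or is below a prescribed level.

## 3 Learning operators and cubature rules

**Definition 2 (Cubature rule)** *A* rule *with $M$ points is a functional $w(g)=\sum_{m=1}^Mw_mg(\boldsymbol x_m)$ with $\boldsymbol x_m\in D$ and $w_m\in\mathbb C$. It is* exact *on a space $W$ if $w(g)=\int g\,d\mu$ for all $g\in W$. The least number of points of such a rule is denoted by $M(W)$.*

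If $W$ is closed under complex conjugation, the weights can be replaced by their real parts. Their signs are not restricted.

**Lemma 3** *Fix the sample points.*

*(i) For a learning operator $X$, the rule with weights $w_m=\langle X\boldsymbol e_m,1\rangle$ is exact on $H$, and*

$$\sum_{k\neq0}q_k|w(\varphi_k)|^2\le\Delta J[X]. \tag{3}$$

*(ii) If a rule satisfies $w(\varphi_k\overline{\varphi_l})=\delta_{kl}$ for $k,l\in\Lambda$, then*

$$\Delta J\le\sum_{k\notin\Lambda}\sum_{l\in\Lambda}q_k|w(\varphi_k\overline{\varphi_l})|^2. \tag{4}$$

**Proof.** In (i) we have $w(\varphi_k)=\langle XA\varphi_k,1\rangle$. This is $\delta_{k0}$ for $k\in\Lambda$, and its modulus is always at most $\|XA\varphi_k\|$.

For (ii), put $X\boldsymbol y=\sum_mw_my_mK(\cdot,\boldsymbol x_m)$. Then $\langle XA\varphi_k,\varphi_l\rangle=w(\varphi_k\overline{\varphi_l})$ for $l\in\Lambda$. Thus $X$ is a learning operator, and $\Delta J[X]$ is the right-hand side of Eq.(4). (Q.E.D.)

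The next statement follows at once.

**Corollary 4** *Let $W$ be spanned by $H$ and the functions $\varphi_k$ with $q_k>0$, and suppose that it is finite dimensional. Let $W\overline H$ be spanned by the products $g\overline h$ with $g\in W$ and $h\in H$. Then the least size of a perfect set lies between $M(W)$ and $M(W\overline H)$. It equals $M(W)$ if $H$ consists of the constants.*

## 4 Sample points with repeated coordinates

### 4.1 Sampling on orbits

Let $W$ be a finite dimensional space of Laurent polynomials in $z_1,\dots,z_L$ that is invariant under permutations of the variables. Let $W^S$ be the subspace of its symmetric elements.

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_\ell>0)$ be a partition of $L$. For $g\in W^S$, define

$$g_\lambda(\theta_1,\dots,\theta_\ell)=g(\underbrace{\theta_1,\dots,\theta_1}_{\lambda_1},\dots,\underbrace{\theta_\ell,\dots,\theta_\ell}_{\lambda_\ell}). \tag{5}$$

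We also put

$$m_\lambda=\frac{L!}{\lambda_1!\cdots\lambda_\ell!},\qquad 
\Pi_\lambda=\prod_{1\le a<b\le\ell}(\theta_a-\theta_b)^{2\lambda_b}. \tag{6}$$

The point in Eq.(5) has at most $m_\lambda$ permutations, and exactly $m_\lambda$ if the $\theta_a$ are distinct.

Let $d_\lambda$ be the dimension of the space of those $g_\lambda$, $g\in W^S$, that are divisible by $\Pi_\lambda$. We call $\lambda$ *admissible* if $d_\lambda>0$.

**Theorem 5 (Sampling on orbits)** *Let $\Theta$ be an infinite subset of $\mathbb C\setminus\{0\}$. There are integers $n_\lambda$ with*

$$0\le n_\lambda\le d_\lambda,\qquad \sum_\lambda n_\lambda=\dim W^S,$$

*and a set of at most $\sum_\lambda n_\lambda m_\lambda$ points in $\Theta^L$, such that every permutation invariant linear functional on $W$ is a linear combination of evaluations at these points. In particular, the number of points is at most*

$$\dim W^S\cdot\max\{m_\lambda:\lambda\text{ is admissible}\}. \tag{7}$$

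The proof rests on two lemmas.

**Lemma 6** *Let $p,r\ge1$. Let $h$ be a nonzero homogeneous symmetric polynomial in $p+r$ variables that vanishes whenever $p+1$ of the variables are equal. Then $\deg h\ge2r$.*

**Proof.** We may assume that $h=\sum_\alpha c_\alpha v^\alpha$ has the least degree among such polynomials. Let $\partial=\sum_i\partial/\partial v_i$. The set on which $h$ is required to vanish is invariant under translation along $(1,\dots,1)$. Hence $\partial h$ also vanishes there. Since $\partial h$ is homogeneous and symmetric, minimality gives $\partial h=0$.

Among the exponents with $c_\alpha\ne0$, choose $\alpha$ with the least number $j$ of nonzero entries. Setting the other $p+r-j$ variables to zero leaves a nonzero polynomial. Therefore $p+r-j\le p$, that is, $j\ge r$.

Suppose that an entry of $\alpha$ equals $1$, and let $\beta$ be obtained by changing it to $0$. The coefficient of $v^\beta$ in $\partial h$ is

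$$\sum_i(\beta_i+1)c_{\beta+\boldsymbol e_i}=0.$$

If $\beta_i>0$, then $\beta+\boldsymbol e_i$ has only $j-1$ nonzero entries, so the term vanishes. If $\beta_i=0$, then $\beta+\boldsymbol e_i$ is a permutation of $\alpha$, so the term is $c_\alpha$. We obtain $(p+r-j+1)c_\alpha=0$, a contradiction.

Thus every nonzero entry of $\alpha$ is at least $2$, and $\deg h\ge2j\ge2r$. (Q.E.D.)

We order the partitions of $L$ lexicographically, so that $(L)$ is the largest.

**Lemma 7 (Divisibility)** *Let $g\in W^S$. If $g_\nu=0$ for all $\nu>\lambda$, then $\Pi_\lambda$ divides $g_\lambda$.*

**Proof.** Fix $a<b$, and put $p=\lambda_a$ and $r=\lambda_b$. In Eq.(5), give arbitrary nonzero values to $\theta_c$ for $c\ne a,b$, and leave the $p+r$ coordinates of the blocks $a$ and $b$ free. This defines a symmetric Laurent polynomial $h$ in $p+r$ variables.

Let $\nu$ be obtained from $\lambda$ by replacing the parts $p$ and $r$ by one part $p+1$ and $r-1$ parts equal to $1$. Then $\nu>\lambda$, so $g_\nu=0$. Hence $h$ vanishes whenever $p+1$ of its variables are equal.

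For $\theta\neq0$, expand

$$h(\theta+v_1,\dots,\theta+v_{p+r})=\sum_{j\ge0}h_j(v),$$

where $h_j$ is homogeneous of degree $j$. Each $h_j$ is symmetric. Scaling $v$ shows that each $h_j$ vanishes whenever $p+1$ of the $v_i$ are equal. By Lemma 6, $h_j=0$ for $j<2r$.

Consequently, all derivatives of $g_\lambda$ with respect to $\theta_b$ of order less than $2r$ vanish on $\theta_a=\theta_b$. This means that $(\theta_a-\theta_b)^{2\lambda_b}$ divides $g_\lambda$. The factors $\theta_a-\theta_b$ are pairwise non-associated primes in the ring of Laurent polynomials, so the whole product $\Pi_\lambda$ divides $g_\lambda$. (Q.E.D.)

**(Proof of Theorem 5)**

Define

$$W_\lambda=\{g\in W^S:g_\nu=0\text{ for all }\nu>\lambda\},\qquad G_\lambda=\{g_\lambda:g\in W_\lambda\},$$

and let $n_\lambda=\dim G_\lambda$. Lemma 7 gives $n_\lambda\le d_\lambda$.

We have $W_{(L)}=W^S$. The kernel of the map $W_\lambda\to G_\lambda$ is the space $W_{\lambda^-}$ of the next smaller partition $\lambda^-$. For the smallest partition $(1,\dots,1)$, the map is injective. Hence $\sum_\lambda n_\lambda=\dim W^S$.

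A nonzero Laurent polynomial cannot vanish on all of $\Theta^\ell$. Therefore we can choose $n_\lambda$ points in $\Theta^\ell$ such that only the zero element of $G_\lambda$ vanishes at all of them. Repeating coordinates as in Eq.(5), we regard them as points of $\Theta^L$. Let $\{\boldsymbol p_j\}$ be the collection of these points for all $\lambda$.

Suppose that $g\in W^S$ vanishes at every $\boldsymbol p_j$. If $g\in W_\lambda$, the choice of the points gives $g_\lambda=0$. Descending induction on $\lambda$ then gives $g=0$. Thus the evaluations at the $\boldsymbol p_j$ span the dual of $W^S$.

Let $\mathcal I$ be an invariant functional on $W$, and write $\mathcal I(g)=\sum_jc_jg(\boldsymbol p_j)$ on $W^S$. Applying this to the symmetrization of an arbitrary $g\in W$, we obtain

$$\mathcal I(g)=\sum_j\frac{c_j}{|O_j|}\sum_{\boldsymbol z\in O_j}g(\boldsymbol z),$$

where $O_j$ is the set of permutations of $\boldsymbol p_j$. The union of the $O_j$ has at most $\sum_\lambda n_\lambda m_\lambda$ points. (Q.E.D.)

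### 4.2 Mechanism of the reduction

A generic orbit has $L!$ points. Theorem 5 uses an orbit of type $\lambda$ only if $W$ has room for the factor $\Pi_\lambda$, and a large orbit requires a large factor. The number $2$ in the exponents of $\Pi_\lambda$ makes the cost of an orbit depend on *half* the degree, as in Gaussian quadrature.

For example, let $W$ consist of the polynomials of degree at most $4$, with $L\ge4$. Only $(L)$, $(L-1,1)$, and $(L-2,2)$ can be admissible, and their $d_\lambda$ are at most $5$, $6$, and $1$. Hence $\binom L2+6L+5$ points suffice, although $\dim W$ is of order $L^4$.

## 5 Optimal design of sample points

### 5.1 Polynomial space

Let $D$ be the $L$-th power of an interval, which may be unbounded. Let $\mu$ have a permutation invariant density and finite moments. It need not be a product measure. We write $M_n$ for $M(W)$, where $W$ consists of the polynomials of total degree at most $n$.

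**Theorem 8 (Polynomial noise)** *Let $L\ge2$, $t\ge1$, $n\in\{2t,2t+1\}$, and $B=\binom{L+t}{t}$. Then*

$$B\le M_n\le\min\left\{e^{\pi\sqrt{2n/3}}\,B,\ \ B^{1+18/\log L}\right\}. \tag{8}$$

*For fixed $t$ and $L\to\infty$,*

$$M_{2t}=\frac{L^t}{t!}+O(L^{t-1}). \tag{9}$$

*If $D$ and $\mu$ are also invariant under $\boldsymbol x\mapsto-\boldsymbol x$, then*

$$M_{2t+1}=\frac{2L^t}{t!}+O(L^{t-1}). \tag{10}$$

*The implied constants depend only on $t$.*

The lower bounds are classical [19, 11]. Their short proofs are included.

**Proof.** If a rule has fewer than $B$ points, a nonzero real polynomial $g$ of degree at most $t$ vanishes at all of them. The rule is then not exact for $g^2$. Hence $M_n\ge B$.

Apply Theorem 5 with $\Theta$ the interval without $0$. A polynomial that is divisible by $\Pi_\lambda$ as a Laurent polynomial is also divisible by it as a polynomial. Comparing degrees, we see that every admissible $\lambda$ satisfies

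$$\sum_b(b-1)\lambda_b\le t. \tag{11}$$

Consider a monomial in $L$ variables in which exactly $\lambda_b$ exponents equal $b-1$, for each $b$. By Eq.(11), its degree is at most $t$. It has $m_\lambda$ distinct permutations, so $m_\lambda\le B$.

The dimension of $W^S$ is at most the number of partitions of size at most $n$. By Eq.(A1) in the Appendix, it is at most $e^{\pi\sqrt{2n/3}}$. Now Eq.(7) gives the first upper bound in Eq.(8).

For the second upper bound, first let $t\le L^2$. Put $j=\lfloor\sqrt t\rfloor$, so that $\sqrt t/2\le j\le\min\{L,t\}$. Since $L+t\ge2\sqrt{Lt}$,

$$B\ge\binom{L+t}{j}\ge\left(\frac{L+t}{j}\right)^j\ge L^{\sqrt t/4}.$$

Using $n\le3t$, we get $\pi\sqrt{2n/3}\le\pi\sqrt{2t}\le18\log B/\log L$.

Next let $t>L^2$. Point evaluations span the dual of $W$, so $M_n\le\binom{L+2t+1}{L}\le2^LB$. Since $B\ge L^L$, this completes the proof of Eq.(8).

We turn to Eq.(9). Let $n=2t$ and $L>2t$. By Eq.(11), an admissible $\lambda$ has $L-\lambda_1\le t$, with equality only for $\lambda=(L-t,t)$. For this partition, $\Pi_\lambda$ has degree $2t$, so $d_\lambda\le1$. Every other admissible partition has $m_\lambda\le L^{L-\lambda_1}\le L^{t-1}$. Theorem 5 therefore yields

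$$M_{2t}\le\binom Lt+e^{\pi\sqrt{4t/3}}L^{t-1}.$$

Together with $M_{2t}\ge B$, this proves Eq.(9).

Finally, assume central symmetry. The average of a rule of degree $2t$ and its reflection is exact up to degree $2t+1$. Hence $M_{2t+1}\le2M_{2t}$.

Conversely, take a rule of degree $2t+1$. Choose a real linear form $u$ that is nonzero at all its nonzero points. Let $g$ and $h$ be real homogeneous polynomials of degree $t$, and suppose that $g+uh$ vanishes at all the points. Since $ugh$ is odd,

$$\int g^2\,d\mu=\int g(g+uh)\,d\mu=0,$$

so $g=0$. Then $h$ vanishes at all the points, including the origin if it occurs. Exactness for $h^2$ gives $h=0$. Thus $M_{2t+1}\ge2\binom{L+t-1}{t}$, and Eq.(10) follows. (Q.E.D.)

### 5.2 Trigonometric polynomial space

From now on, $D=(\mathbb R/2\pi\mathbb Z)^L$, $\mu$ is uniform, and $\varphi_k(\boldsymbol x)=e^{ik\cdot\boldsymbol x}$ for $k\in\mathbb Z^L$. We write $\hat w(k)=w(\varphi_k)$.

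Let $\Omega\subset\mathbb R^L$ be a convex body that is invariant under permutations and sign changes of the coordinates. Put

$$V(\Omega)=2^{-L}\mathrm{vol}(\Omega),\qquad \rho(\Omega)=\max\{\rho:(\rho,\dots,\rho)\in\Omega\}.$$

Let $W_\Omega$ be spanned by the $\varphi_k$ with $k\in\Omega$. It is a space of Laurent polynomials in $z_j=e^{ix_j}$.

**Theorem 9 (Band-limited noise)** *If $\rho(\Omega)\ge L^{1/3}$, then*

$$V(\Omega)\le M(W_\Omega)\le e^{7L^{2/3}}\,V(\Omega). \tag{12}$$

Three lemmas are needed. The first is a standard rank argument; compare [21].

**Lemma 10** *A rule with $M$ points and $\hat w(0)=1$ satisfies*

$$\sum_{k\in\Omega\cap\mathbb Z^L}|\hat w(k)|^2\ge\frac{V(\Omega)}M. \tag{13}$$

**Proof.** Averaging over translations shows that some translate of $\Omega/2$ contains $n\ge V(\Omega)$ integer points. Their differences lie in $\Omega$. Let $T=(\hat w(k-k'))$ be the $n\times n$ matrix indexed by these points. Its trace is $n$, and its rank is at most $M$. The Schwarz inequality for the Schmidt norm gives

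$$n^2\le M\|T\|_2^2\le Mn\sum_{k\in\Omega\cap\mathbb Z^L}|\hat w(k)|^2.$$

This implies Eq.(13). (Q.E.D.)

The next lemma replaces the comparison of degrees in Eq.(11).

**Lemma 11 (Admissible partitions)** *If $\lambda$ is admissible for $W_\Omega$, then $\Omega$ contains the vectors that have exactly $\lambda_a$ entries equal to $a-1$, for $1\le a\le\ell$.*

**Proof.** Take $g\in W_\Omega^S$ such that $g_\lambda$ is a nonzero multiple of $\Pi_\lambda$. Define a linear map $S:\mathbb R^\ell\to\mathbb R^L$ by letting all $\lambda_a$ entries in the $a$-th block of $S\kappa$ equal $\kappa_a/\lambda_a$.

Every exponent $\kappa$ of $g_\lambda$ consists of the block sums of some exponent $k\in\Omega$ of $g$. Then $S\kappa$ is the average of $k$ over the permutations within the blocks, so $S\kappa\in\Omega$. Thus $S$ maps the Newton polytope of $g_\lambda$ into $\Omega$.

By Eq.(A2), this polytope contains a translate of the Newton polytope of $\Pi_\lambda$, which is the sum of segments

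$$\sum_{a<b}2\lambda_b[\boldsymbol e_a,\boldsymbol e_b].$$

In each segment choose the end $\boldsymbol e_b$ if $b$ is even, and the end $\boldsymbol e_a$ if $b$ is odd. This gives a point $\kappa^+$ of the translate. The opposite choices give a point $\kappa^-$. We have

$$\kappa:=\frac{\kappa^+-\kappa^-}{2}=\sum_{a<b}(-1)^b\lambda_b(\boldsymbol e_b-\boldsymbol e_a).$$

Since $\Omega$ is convex and $\Omega=-\Omega$, it contains $S\kappa$. The $a$-th entry of $\kappa$ is

$$\kappa_a=(-1)^a\left[(a-1)\lambda_a+(\lambda_{a+1}-\lambda_{a+2}+\lambda_{a+3}-\cdots)\right].$$

The alternating sum is nonnegative because the parts are nonincreasing. Hence the entries of $S\kappa$ in the $a$-th block have absolute value at least $a-1$.

By convexity and invariance under sign changes, a vector stays in $\Omega$ when its entries are replaced by numbers of no larger absolute value. This proves the lemma. (Q.E.D.)

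**Lemma 12 (Dilation)** *Let $w$ be a rule with $M$ points, and let $p$ be a positive integer. There is a rule $w'$ with $p^LM$ points such that $\hat w'(pj)=\hat w(j)$ for $j\in\mathbb Z^L$, and $\hat w'(k)=0$ for $k\notin p\mathbb Z^L$.*

**Proof.** Replace each $\boldsymbol x_m$ by the points $(\boldsymbol x_m+2\pi\boldsymbol n)/p$ with $\boldsymbol n\in\{0,\dots,p-1\}^L$, each with weight $p^{-L}w_m$. Summing over $\boldsymbol n$ gives the assertion. (Q.E.D.)

**(Proof of Theorem 9)**

For an exact rule, the left-hand side of Eq.(13) is $1$. This gives the lower bound.

Put $\rho=\rho(\Omega)$, and first assume that $L^{1/3}\le\rho\le2L^{1/3}$. By Lemma 11, for every admissible $\lambda$, the body $\Omega$ contains $m_\lambda$ distinct integer vectors $k$ with nonnegative entries. The cubes $k+[0,1)^L$ are disjoint. They lie in the nonnegative orthant, and also in $(1+1/\rho)\Omega$ because $[0,1]^L\subset\Omega/\rho$. Therefore

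$$m_\lambda\le(1+1/\rho)^LV(\Omega)\le e^{L/\rho}V(\Omega). \tag{14}$$

For $k\in\Omega$, averaging the permutations of $(|k_1|,\dots,|k_L|)$ shows that $\sum_j|k_j|\le\rho L$. Up to permutation, an integer vector is determined by two partitions, formed from its positive and its negative entries. Hence Eq.(A1) gives

$$\dim W_\Omega^S\le e^{\pi\sqrt{4\rho L/3}}. \tag{15}$$

Apply Theorem 5 with $\Theta$ the unit circle. Since

$$\frac L\rho+\pi\sqrt{\frac{4\rho L}3}\le\left(1+\pi\sqrt{8/3}\right)L^{2/3}<7L^{2/3},$$

Eqs.(7), (14), and (15) give the upper bound.

For general $\rho\ge L^{1/3}$, let $p=\lfloor\rho/L^{1/3}\rfloor$. The case just proved applies to $\Omega/p$. Lemma 12 gives $M(W_\Omega)\le p^LM(W_{\Omega/p})$, and $p^LV(\Omega/p)=V(\Omega)$. (Q.E.D.)

## 6 Smooth isotropic noise

We now allow noise at every frequency. Let $H$ be any trigonometric polynomial model with $0\in\Lambda$. Let $q_k=\Phi(|k|)$, where $|k|$ is the Euclidean norm and $\Phi$ is positive and nonincreasing. We write $V(R)$ for the volume of a ball of radius $R/2$, which is $V(\Omega)$ for the ball $\Omega$ of radius $R$.

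### 6.1 Optimal number of sample points

We say that the noise has *decay order* $s$ if, for all sufficiently large $R$,

$$\Phi(uR)\le u^{-s}\Phi(R)\qquad:\ u\ge1. \tag{16}$$

The Gaussian spectrum $\Phi(R)=e^{-cR^2}$ has every decay order. The Matérn spectrum $\Phi(R)=(1+R^2)^{-s}$ has decay order $s$.

Let $M^*(R)$ be the least number of sample points with $\Delta J\le\Phi(R)$.

**Theorem 13 (Optimal sample size)** *There is a number $s_0=s_0(L,N)>L$ such that, for noise of decay order $s_0$,*

$$\frac12\le\liminf_{R\to\infty}\frac{M^*(R)}{V(R)}\le\limsup_{R\to\infty}\frac{M^*(R)}{V(R)}\le e^{7L^{2/3}}. \tag{17}$$

**Proof.** Suppose that $\Delta J[X]\le\Phi(R)$, and let $w$ be the rule in Lemma 3(i). Since $\hat w(0)=1$ and $q_k\ge\Phi(R)$ for $|k|\le R$, Eq.(3) gives

$$\sum_{|k|\le R}|\hat w(k)|^2\le2. \tag{18}$$

Lemma 10 then gives $M\ge V(R)/2$.

For the upper bound, let $r=L^{5/6}$. The ball of radius $r$ has $\rho=L^{1/3}$. By Theorem 9, there is a rule with $M_0\le e^{7L^{2/3}}V(r)$ points that is exact for $|k|\le r$. Fix it, and let $\beta$ be the sum of the absolute values of its weights. By dominated convergence, we can choose $s_0>L$ such that

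$$N\beta^2\sum_{j\in\mathbb Z^L,\ |j|>r}(|j|/r)^{-s_0}\le1. \tag{19}$$

Let $a=\max_{l\in\Lambda}|l|$ and $R\ge a$. Dilate the fixed rule by $p=\lceil(R+a)/r\rceil$, using Lemma 12, and call the result $w$. It is exact for $|k|\le pr$. Since $pr\ge2a$, Lemma 3(ii) applies.

A term in Eq.(4) can be nonzero only if $k=l+pj$ with $|j|>r$. In that case,

$$|\hat w(k-l)|\le\beta,\qquad |k|\ge p|j|-a\ge R|j|/r.$$

For large $R$, Eqs.(4), (16), and (19) therefore give $\Delta J\le\Phi(R)$. The number of points is $p^LM_0$, and $p^LV(r)/V(R)$ tends to $1$. (Q.E.D.)

### 6.2 Comparison with lattices and nonnegative weights

Let $M^+(R)$ be the least number of sample points admitting a learning operator $X$ with $\Delta J[X]\le\Phi(R)$, subject to at least one of the following conditions.

(a) The sample points form a lattice, that is, a coset of a finite subgroup of $D$.

(b) The weights $\langle X\boldsymbol e_m,1\rangle$ are nonnegative.

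Condition (a) allows the optimal learning operator. Condition (b) includes every design with $A^*A=MI$ on $H$, used with $X=A^\dagger=A^*/M$. These are the optimal methods for white noise in [13].

**Theorem 14 (Loss of lattice designs)** *For the noise of this section,*

$$\liminf_{R\to\infty}\frac{M^+(R)}{V(R)}\ge2^{(0.599-o(1))L}, \tag{20}$$

*where $o(1)$ depends only on $L$ and tends to zero as $L\to\infty$. Under the assumption of Theorem 13, the same lower bound holds for $\liminf_{R\to\infty} M^+(R)/M^*(R)$.*

The proof uses the linear programming method of [4, 1].

**Proof.** The rule in Lemma 3(i) satisfies Eq.(18). In case (a), replace it by the rule with equal weights. If $\varphi_k$ is constant on the coset, then $|\hat w(k)|=1$ for both rules. Otherwise $\hat w(k)=0$ for the new rule. Thus Eq.(18) is preserved, and in both cases we may assume $w_m\ge0$.

Let $g$ be the function in Eq.(A3), and put

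$$F(\boldsymbol x)=\sum_{k\in\mathbb Z^L}g(k/R)e^{ik\cdot\boldsymbol x}.$$

The coefficients form a finitely supported positive definite sequence, so $F\ge0$. We have $\sum_mw_m=1$ and $g\le g(0)$, and $g(k/R)\le0$ for $|k|>R$. Hence

$$\frac{F(0)}M\le F(0)\sum_mw_m^2\le\sum_{m,m'}w_mw_{m'}F(\boldsymbol x_m-\boldsymbol x_{m'})
=\sum_kg(k/R)|\hat w(k)|^2\le2g(0).$$

Since $R^{-L}F(0)$ tends to $\int g$, Eq.(A3) gives Eq.(20). The last assertion follows from Eq.(17), because $7L^{2/3}=o(L)$. (Q.E.D.)

## 7 Conclusion

Sample points with repeated coordinates cancel polynomial noise and band-limited noise with nearly the least possible number of observations. They attain Möller's bound asymptotically in every odd degree, and they attain the volume bound up to a factor that is subexponential in the dimension. For sufficiently smooth isotropic noise in high dimensions, they need exponentially fewer observations than the best lattice.

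The results have two limitations. First, the subexponential factors are not claimed to be optimal. Second, we have not bounded the size of the weights. Consequently, $s_0$ is not explicit, and we give no guarantee when a white component is added to the noise. The same distinction between exactness and stability arises in [12, 8]. For general bounds with positive weights, see [7].

## Appendix: Mathematical preliminaries

Three known facts are used above.

**Partitions.** The number of $c$-tuples of partitions, possibly empty, with total size at most $n$ does not exceed

$$e^{\pi\sqrt{2cn/3}}. \tag{A1}$$

Indeed, for every $u>0$ this number is at most $e^{un}\prod_{j\ge1}(1-e^{-uj})^{-c}$. Moreover,

$$-\sum_{j\ge1}\log(1-e^{-uj})=\sum_{m\ge1}\frac1{m(e^{um}-1)}\le\frac{\pi^2}{6u}.$$

The choice $u=\pi\sqrt{c/(6n)}$ gives Eq.(A1).

**Newton polytopes.** The Newton polytope $\mathrm{Newt}(g)$ of a nonzero Laurent polynomial $g$ is the convex hull of its exponents. Ostrowski's theorem states that

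$$\mathrm{Newt}(gh)=\mathrm{Newt}(g)+\mathrm{Newt}(h). \tag{A2}$$

It holds because, in a generic direction, the leading monomial of a product is the product of the leading monomials.

**Sphere packing.** For each $L$ there is a real, continuous, compactly supported, positive definite function $g$ on $\mathbb R^L$ such that $g(\xi)\le0$ for $|\xi|\ge1$, $\int g>0$, and

$$\frac{\int g}{g(0)}\ge2^{(0.599-o(1))L}\,\mathrm{vol}\{\xi:|\xi|\le1/2\}. \tag{A3}$$

This is the theorem of Cohn and Zhao [2, Theorem 3.4] that the linear programming bound of [1] is at least as strong as the bound of Kabatiansky and Levenshtein [9]. Compact support is no restriction. An integrable $g$ may be multiplied by $\prod_j\max\{0,1-|\xi_j|/T\}$ with $T$ large. This preserves positive definiteness and the sign condition, and changes the integral arbitrarily little.
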